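# An Error-Exponent Analysis of Model-Free Learning: The Price of Discarding the Model Is Exactly Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a learner that does not store an empirical model must pay for it in samples. The task is to identify the optimal policy of a tabular Markov decision process with $H$ layers, $S$ states per layer and $A$ actions from $T$ rounds of synchronous samples. The model-based plug-in rule fails with probability about $e^{-TE(P)}$, where $E(P)$ is an instance-dependent exponent. We prove that every one-pass learner with $o(HS^2A)$ bits of memory has exponent at most $(1/2+o(1))E(P)$ on some instance. We also give a learner with $O(HSA)$ registers whose exponent is at least $(1/2-o(1))E(P)$ on every instance with a unique optimal policy. At high confidence, the worst-case price of being model-free is therefore exactly a factor of two in sample size. The lower bound extends to discounted problems, where we also attain half of a margin version of the exponent with memory nearly linear in the number of state-action pairs.

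## 1 INTRODUCTION

Reinforcement learning (RL) algorithms are commonly divided into those that estimate the transition kernel of a Markov decision process (MDP) and those that do not. In tabular problems the distinction is made precise through memory: an algorithm is *model-free* if it uses asymptotically less space than the kernel (Strehl et al., 2006; Jin et al., 2018). Whether model-free learning needs more data has been asked at least since Kearns and Singh (1999).

So far, the evidence has pointed to a negative answer. Variance reduction attains the minimax sample complexity of Azar et al. (2013) without a model (Sidford et al., 2018; Wainwright, 2019). It also matches instance-dependent lower bounds up to logarithmic factors (Khamaru et al., 2021). The remaining gaps, at low accuracy and for average reward, were closed recently (arXiv:2612.20059; see also Zurek and Chen, 2026). Known separations concern particular algorithms (Tu and Recht, 2019; Li et al., 2021) or a different definition designed for function approximation (Sun et al., 2019).

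These comparisons hide constants and logarithmic factors. They leave open whether some model-free learner can be as reliable as the plug-in rule, which solves the empirical MDP, on every instance. The failure probability of the plug-in rule decays like $e^{-TE(P)}$, so it reaches confidence $1-\delta$ after about $\log(1/\delta)/E(P)$ rounds. The question is what fraction of $E(P)$ can be guaranteed without storing the model.

In this paper, we show that for finite-horizon MDPs under synchronous sampling, this fraction is exactly one half. On the positive side, a pipelined form of backward induction, followed by a vote, attains half of the exponent with $O(HSA)$ registers. On the negative side, any fixed improvement on one half requires $\Omega(HS^2A)$ bits, which is the size of the model up to a logarithmic factor. The lower bound allows unlimited computation and randomness, and it applies already at inverse-polynomial failure probabilities. To our knowledge, it is the first statistical separation in tabular MDPs that holds against all model-free learners.

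The main technical difficulty is that the Bellman equation uses each row of the kernel through a single inner product with the value function. A small memory therefore suffices once the value function is known. Our lower bound uses a rare event that conceals the value function during the first part of the stream. The learner then does not know which inner products to record, and the evidence it discards cannot be recovered later.

**Paper organization.** Section 2 defines the model and the benchmark exponent. Section 3 gives the voting learner and Section 4 the matching lower bound. Section 5 treats discounted MDPs, and Section 6 lists open problems. Further related work and all proofs are in the appendix.

## 2 PRELIMINARIES

**Finite-horizon MDPs.** The states form layers $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $S$. Every state has between $1$ and $A$ actions, and we write $D=HSA$. Rewards $r(s,a)\in[0,1]$ are known. For $s\in\mathcal S_h$ with $h<H$, the unknown row $P(\cdot|s,a)$ is a distribution on $\mathcal S_{h+1}$. For any kernel $\mu$, let
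$$Q_\mu(s,a)=r(s,a)+\sum_{s'}\mu(s'|s,a)V_\mu(s'),\qquad V_\mu(s)=\max_aQ_\mu(s,a),$$
where the sum is absent in the last layer.

**Assumption 2.1.** At every state $s$, the function $Q_P(s,\cdot)$ has a unique maximizer $\pi^*(s)$.

**Synchronous sampling and memory.** In round $t$ the learner observes $X_t$, which contains one independent next state from every row of $P$. An *$m$-bit learner* computes
$$M_t=f_t(M_{t-1},X_t,U)\in\{0,1\}^m,\qquad \hat\pi=g(M_T,U).$$
Here $M_0$ is fixed and $U$ is a random seed of unlimited length, independent of the data. The maps $f_t$ and $g$ may depend on $T$ and on every part of the MDP except $P$. We write $\mathrm{err}(P)=\mathbb P_P(\hat\pi\ne\pi^*)$.

**The model-based exponent.** Let $\mathrm{KL}(\mu\|P)$ be the sum over rows of the Kullback–Leibler divergences. Define
$$\mathrm{Alt}(P)=\{\mu:\ Q_\mu(s,a)\ge Q_\mu(s,\pi^*(s))\text{ for some }s\text{ and some }a\ne\pi^*(s)\},$$
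$$E(P)=\inf_{\mu\in\mathrm{Alt}(P)}\mathrm{KL}(\mu\|P).$$
The plug-in rule stores the empirical kernel $\hat P_T$ in $O(DS\log T)$ bits and returns an optimal policy of it. There are at most $(T+1)^{DS}$ possible values $\mu$ of $\hat P_T$, and each has probability at most $e^{-T\,\mathrm{KL}(\mu\|P)}$ (Cover and Thomas, 2006, Chapter 11). The failure probability of the plug-in rule is therefore at most
$$p_T(P):=\mathbb P\big(\hat P_T\in\mathrm{Alt}(P)\big)\le (T+1)^{DS}e^{-TE(P)}.\tag{1}$$

This benchmark is optimal up to the treatment of ties. Indeed, suppose $\mu$ has a unique optimal policy different from $\pi^*$. By the Chernoff–Stein lemma, any procedure that is consistent at $\mu$ has exponent at most $\mathrm{KL}(\mu\|P)$ at $P$.

## 3 PIPELINED VOTING ATTAINS HALF OF THE EXPONENT

Backward induction needs little memory, but a layer cannot start until the next layer has finished. Giving each layer its own part of the stream would waste most of the samples. We instead run many backward inductions in a pipeline.

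Fix $\epsilon\in(0,1/2)$, and set $B=\lceil H/\epsilon\rceil$ and $b=\lfloor T/(B+H)\rfloor$. Cut the stream into blocks of $b$ rounds. Each task $i\in\{1,\dots,B\}$ starts from the known values of layer $H$ and proceeds as follows for $h=H-1,\dots,1$.

1. During block $i+H-1-h$, it computes, for every $s\in\mathcal S_h$ and every action $a$,
$$Q^{(i)}(s,a)=r(s,a)+\frac1b\sum_{t\in\text{block}}V^{(i)}\big(X_t(s,a)\big).$$
2. At the end of that block, it sets $V^{(i)}(s)=\max_aQ^{(i)}(s,a)$ and casts one vote at $s$ for a maximizing action.

The learner outputs an action with the most votes at each state. In the last layer it outputs the known optimal action.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $T\ge2H/\epsilon^2$. Pipelined voting satisfies*
$$\mathrm{err}(P)\le\big(4p_b(P)\big)^{B/2}\le (T+1)^{2HDS/\epsilon}\exp\Big(-\big(\tfrac12-\epsilon\big)TE(P)\Big).$$
*It uses $O(D)$ registers and $O(D)$ arithmetic operations per round. If the rewards are multiples of $2^{-\ell}$, it runs in exact arithmetic with $O(D(\ell+H\log T))$ bits.*

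Neither the learner nor its memory depends on the action gaps or on $E(P)$.

**Comparison with iterate averaging.** Averaging is the standard way to obtain the optimal asymptotic covariance in stochastic approximation (Polyak and Juditsky, 1992). It does not guarantee any fixed fraction of the exponent.

**Proposition 3.1.** *Run synchronous Q-learning from zero with step sizes $\eta_t\in(0,1]$, where $\eta_1=1$ and $\sum_t\eta_t=\infty$. Output a greedy policy for the average of the $T$ iterates. For each $\rho\in(0,1/4)$ there is an MDP with $H=3$, $S=A=2$ and $E(P)=\frac12\log\frac43$ on which $\mathrm{err}(P)\ge4^{-\lceil3\rho T\rceil}$ for all large $T$.*

## 4 MEMORY LOWER BOUND

Our main result shows that every model-free learner loses the factor of two. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 4.1.** *Let $\epsilon\in(0,1/10]$, $H\ge4$, $A\ge2$ and $S\ge C\epsilon^{-2}$. There are two finite families $\mathcal P_0,\mathcal P_1$ of MDPs with common states, actions and rewards. Every member satisfies Assumption 2.1 and $c\epsilon^4/S\le E(P)\le1/S$. For every $T\ge C\epsilon^{-5}S\log D$, the following hold.*

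*(i) On every member, the plug-in rule fails with probability at most $\exp(-(1-\epsilon)TE(P))$.*

*(ii) For every learner with $m\le c\epsilon^6HS^2A$ bits and every $\beta\in[0,1]$, at least one of these statements is true:*
$$\mathrm{err}(P)\ge\exp\big(-(\beta+\epsilon)TE(P)\big)\quad\text{for some }P\in\mathcal P_1,$$
$$\mathrm{err}(P)\ge\exp\big(-(1-\beta+\epsilon)TE(P)\big)\quad\text{for some }P\in\mathcal P_0.$$

Taking $\beta=1/2$ gives an instance on which the learner's failure probability is at best roughly the square root of that of the plug-in rule. The instance may depend on the learner and on $T$. At the smallest admissible $T$ and for fixed $\epsilon$, the bounds in the theorem are inverse polynomial in $D$.

Other values of $\beta$ show that the loss cannot be confined to a factor of two while keeping full efficiency on one family. A learner that attains a fraction $1-\epsilon$ of the exponent throughout $\mathcal P_1$ attains at most a fraction $4\epsilon$ somewhere in $\mathcal P_0$.

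To combine Theorems 3.1 and 4.1, let $\mathcal C_S$ be the class of MDPs that satisfy Assumption 2.1, have $S^{-2}\le E(P)<\infty$, and have rewards that are multiples of $2^{-\lceil3\log_2S\rceil}$. Define
$$\mathrm{eff}(m,T)=\sup_{m\text{-bit learners}}\ \inf_{P\in\mathcal C_S}\ \frac{-\log\mathrm{err}(P)}{TE(P)}.$$

**Corollary 4.1.** *Fix $H\ge4$ and $A\ge2$, and let $S\to\infty$ with $S^5\le T\le S^{O(1)}$. If $S\log S\ll m\ll S^2$, then $\mathrm{eff}(m,T)\to1/2$. If $m\gg S^2\log S$, then $\liminf\mathrm{eff}(m,T)\ge1$.*

### 4.1 Proof Sketch

The full proof is in Appendix C.

**Step 1: Hide the relevant column.** A decision state has one default action and several risky actions. All of them lead to about $S/8$ hubs, of which only one ever pays a reward. In $\mathcal P_0$ the default action is optimal everywhere. In $\mathcal P_1$, one risky action reaches the paying hub twice as often as the other risky actions, which makes it just optimal.

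**Step 2: Compute the exponents.** The two families fail for different reasons. To mislead the plug-in rule in $\mathcal P_0$, the empirical frequency of one transition must nearly double. In $\mathcal P_1$ it is cheaper for the paying hub to remain almost silent.

**Step 3: Build an ambiguous stream.** For the first $\beta T$ rounds, all hubs are silent and no frequency is doubled. Afterwards, one hub pays and one frequency is doubled.

Relative to $\mathcal P_0$, this stream costs about a fraction $1-\beta$ of the exponent. Relative to $\mathcal P_1$, the silence costs about a fraction $\beta$. The missing doubling in the first part would cost far more. However, that transition is one of $\Omega(HS^2A)$ candidates, and a small memory retains almost no evidence about it (Lemma C.2). Whatever the learner answers on this stream is wrong for one of the two families.

## 5 EXTENSION TO DISCOUNTED MDPS

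Now consider an MDP with $S$ states and discount factor $\gamma\in(0,1)$, so that $Q_\mu=r+\gamma\mu V_\mu$. Put $D=SA$ and $H_\gamma=1/(1-\gamma)$, and keep the other definitions.

**Theorem 5.1.** *For every $\gamma\in(0,1)$, Theorem 4.1 holds for discounted MDPs with $S^2A$ in place of $HS^2A$. The constants do not depend on $\gamma$.*

The pipeline of Section 3 does not apply in the presence of cycles. We can still vote over short blocks, at the cost of a margin. Let $E_\zeta(P)$ be defined like $E(P)$, with the condition relaxed to
$$Q_\mu(s,a)\ge Q_\mu(s,\pi^*(s))-\zeta.$$
These sets of kernels are compact and decrease to $\mathrm{Alt}(P)$. By lower semicontinuity, $E_\zeta(P)\uparrow E(P)$ as $\zeta\downarrow0$.

**Theorem 5.2.** *Let $\zeta\in(0,1]$ and $\epsilon\in(0,1/2)$. Set $q=\lceil200H_\gamma^6\zeta^{-2}\log(4D)\rceil$, and let $b\ge3$ be the least integer with*
$$b\ge20H_\gamma^4\epsilon^{-1}\zeta^{-2}q\log b.$$
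*Consider the learner that stores one block of $b$ rounds at a time, computes the block's plug-in Q-function to accuracy $\zeta/4$, and votes for a greedy action at each state. It uses $O(D(b\log S+\log T))$ bits. Suppose $T\ge b/\epsilon$ and $V_P(s)-Q_P(s,a)\ge2\zeta$ whenever $a\neq\pi^*(s)$. Then*
$$\mathrm{err}(P)\le\exp\Big(-\big(\tfrac12-\epsilon\big)TE_\zeta(P)\Big).$$

The block length is only polylogarithmic in $D$. This is possible because a compression argument removes the prefactor $(b+1)^{DS}$ in (1).

## 6 DISCUSSION

We have determined the statistical value of storing the model for policy identification in finite-horizon MDPs with synchronous samples. Nearly linear memory guarantees half of the plug-in exponent. Additional memory does not improve this guarantee until it is comparable to the size of the kernel.

Three questions remain. First, for discounted MDPs we prove the separation in full, but the memory in Theorem 5.2 grows polynomially in $1/\zeta$. We do not know whether one half is attainable there with memory independent of the gaps. Second, the vote uses uniqueness of the optimal action, and the price may be larger when many actions are acceptable. Third, our lower bound concerns a learner that cannot reorder its data. A learner that may query all of layer $H-1$ first, then layer $H-2$, and so on, reproduces the plug-in rule with little memory. Whether a separation survives free ordering in MDPs with cycles is open.

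## A RELATED WORK

**Model-free versus model-based RL.** Kearns and Singh (1999) compared the two approaches under the sampling model used here, and found sample complexities of similar order. The later minimax results cited in Section 1 are consistent with Theorem 4.1, which concerns the instance-dependent coefficient of $\log(1/\delta)$. Li et al. (2021) show that Q-learning loses a factor of the horizon, but other model-free methods avoid that loss. Sun et al. (2019) obtain an exponential separation by restricting how the learner observes states. Our learner sees every sample in full.

**Error exponents.** Large deviation rates for selecting the best alternative are classical (Glynn and Juneja, 2004). Alternative sets of MDPs also govern policy identification with adaptive sampling (Al Marjani and Proutiere, 2021). For stochastic approximation, Bajovic et al. (2022) and Hult et al. (2025) prove large deviation results, and Khodadadian and Zubeldia (2025) bound the tails of averaged iterates, including those of Q-learning. These papers analyze given recursions, whereas we optimize over all learners with a given memory.

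**Inference with limited memory.** This subject goes back to Hellman and Cover (1970). Lemma C.2 is a version of the hide-and-seek argument of Shamir (2014); see also Braverman et al. (2016) and Dagan and Shamir (2018). Our contribution is the two-part stream that makes this argument apply to MDPs at memory far above $HSA$, with a sharp constant. Majority amplification is standard (Jerrum et al., 1986). The proof of Theorem 5.2 uses the sample compression idea of Littlestone and Warmuth (1986).

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

The schedule uses $B+H-2$ blocks, which fit into $T$ rounds. Task $i$ finishes layer $h+1$ before it starts layer $h$. In any block, each layer serves at most one task. It therefore suffices to keep one value per state, together with one accumulator and one vote counter per state-action pair.

A value in layer $h$ is at most $H$ and is a multiple of $2^{-\ell}b^{-(H-h)}$. Hence each register needs $O(\ell+H\log T)$ bits.

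Task $i$ computes exactly the optimal Q-function of an empirical kernel with $b$ samples in every row. Samples are independent across rows and rounds, so this kernel has the law of $\hat P_b$. Distinct tasks use disjoint samples and are independent.

A task whose kernel lies outside $\mathrm{Alt}(P)$ votes for $\pi^*$ at every state. The output can thus be wrong only if at least $B/2$ tasks have their kernel in $\mathrm{Alt}(P)$. A union bound over subsets of tasks gives
$$\mathrm{err}(P)\le2^Bp_b(P)^{B/2}.\tag{2}$$

Finally, $B\le2H/\epsilon\le\epsilon T$ and
$$Bb\ge \frac{TB}{B+H}-B\ge(1-2\epsilon)T.$$
Insert (1) into (2) and use $4(b+1)^{DS}\le(T+1)^{2DS}$. ∎

### B.2 Proof of Proposition 3.1

The layers are $\{s_0\}$, $\{s_1,\text{sink}\}$ and $\{\text{goal},\text{sink}\}$. The goal has reward $1$. Sinks have reward $0$ and lead to sinks.

- At $s_0$, action 1 pays $1/2+\rho$ and leads to the sink. Action 2 pays $0$ and leads to $s_1$.
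- At $s_1$, action 1 pays $1/2$ and leads to the sink. Action 2 pays $0$ and reaches the goal with probability $1/4$.

Action 1 is uniquely optimal at both states. A kernel $\mu\ll P$ belongs to $\mathrm{Alt}(P)$ exactly when $\mu(\text{goal}|s_1,2)\ge1/2$. This gives $E(P)=\frac12\log\frac43$.

Let $T_1=\lceil3\rho T\rceil$. With probability $4^{-T_1}$, the first $T_1$ samples from $(s_1,2)$ all reach the goal. On this event the first $T_1$ iterates follow a deterministic sequence that does not depend on $T$. Along that sequence $Q_t(s_0,2)\to1$, because $\sum_t\eta_t=\infty$.

We have $Q_t(s_1,1)=1/2$ for all $t\ge1$. So for large $T$, the iterate $Q_t(s_0,2)$ stays at least $1/2$ after round $T_1$. Its average is therefore at least $1/2+3\rho/2-o(1)$. The average of $Q_t(s_0,1)$ equals $1/2+\rho$, so the greedy action at $s_0$ is wrong. ∎

## C PROOFS FOR SECTION 4

### C.1 The Hard Instances

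Set
$$\kappa=\frac{\epsilon}{40},\quad n=\Big\lfloor\frac S8\Big\rfloor,\quad w=\frac{\kappa^2}{2n},\quad y=\frac{\kappa^2w}{6},\quad \alpha=2nw(1-6\kappa).$$
Let $\rho$ be the largest power of two not exceeding $\kappa^3wy$. For a large enough $C$, the hypotheses of Theorem 4.1 imply
$$\kappa\le\tfrac1{400},\qquad n\kappa^2\ge2,\qquad \kappa yT\ge\log(2D)\ge4.\tag{3}$$
In particular, $wT\ge24/\kappa^3$.

Every layer contains $n$ relays, $n$ hubs, a spreader, a goal and a sink, each with a single action. Each of the first $H-3$ layers also contains $\lceil S/4\rceil$ decision states with $A$ actions. This uses at most $S$ states per layer. The base kernel is as follows, with all transitions going to the next layer.

| State and action | Reward | Next state |
|---|---|---|
| decision state, default action $1$ | $\rho$ | spreader with probability $\alpha$, otherwise sink |
| decision state, risky action $a\ge2$ | $0$ | a relay or the sink, as described below |
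| spreader | $0$ | uniformly random hub |
| relay $j$ | $0$ | hub $j$ |
| hub | $0$ | sink |
| goal | $1$ | sink |
| sink | $0$ | sink |

To sample a risky row $(s,a)$, draw independent bits $Z_{s,a,j}\sim\mathrm{Bernoulli}(w)$ for $j=1,\dots,n$. Move to the relay with the least $j$ such that $Z_{s,a,j}=1$, or to the sink if there is none. We may reveal all these bits to the learner, since this only strengthens it. The number of indices $\iota=(s,a,k)$ is
$$N=(H-3)\lceil S/4\rceil(A-1)n\ge HS^2A/512.$$

For $\iota=(s,a,k)$ and $u,v\in\{0,1\}$, define $P_\iota^{uv}$ by making two changes to the base kernel:

- if $u=1$, the bit $Z_\iota$ has mean $2w$;
- if $v=1$, hub $k$ two layers after $s$ moves to the goal with probability $y$.

We call this hub the *paying hub*. The kernel $P^{00}$ does not depend on $\iota$. The two families are
$$\mathcal P_0=\{P_\iota^{01}\}_\iota,\qquad\mathcal P_1=\{P_\iota^{11}\}_\iota.$$

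### C.2 The Exponents

Write $\mathrm{kl}$ for the Bernoulli divergence and let $\psi(t)=t\log t-t+1$. Then
$$\mathrm{kl}(x\|p)=p\,\psi(x/p)+(1-p)\,\psi\Big(\frac{1-x}{1-p}\Big).$$
We use the elementary bounds
$$(1-\sqrt t)^2\le\psi(t)\le(t-1)^2,\qquad\psi(1-\kappa)\ge\frac{\kappa^2}2,\qquad\psi(1+\kappa)\ge\frac{\kappa^2}3.$$
Put $c_0=\psi(2)=2\log2-1\approx0.386$, and define
$$e_0=(c_0-12\kappa)w,\qquad e_1=(1-2\kappa)y.$$

**Lemma C.1.** *Let $\iota=(s,a,k)$. The unique optimal policy of $P_\iota^{01}$ takes the default action everywhere. The unique optimal policy of $P_\iota^{11}$ takes $a$ at $s$ and the default action elsewhere. Moreover,*
$$e_0\le E(P_\iota^{01})\le(c_0+\kappa)w,\qquad e_1\le E(P_\iota^{11})\le(1+\kappa)y,$$
*and $p_T(P_\iota^{u1})\le2De^{-Te_u}$ for $u\in\{0,1\}$.*

*Proof.* By a *deviation* we mean a condition that one entry of $\mu$, with true value $p$, is at least some $x\ge p$ or at most some $x\le p$. Its *cost* is $\mathrm{kl}(x\|p)$. By data processing, a kernel that exhibits the deviation has divergence at least the cost. By the Chernoff bound, $\hat P_T$ exhibits it with probability at most $e^{-T\cdot\text{cost}}$.

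It thus suffices, for the lower bounds on $E$ and the bounds on $p_T$, to list at most $2D$ deviations of cost at least $e_u$ whose absence forces the stated policy to be uniquely optimal. Only kernels $\mu\ll P_\iota^{u1}$ need be considered.

For such $\mu$, a decision state outside the layer of $s$ has default value $\rho$ and risky values $0$. For a decision state $s'$ in the layer of $s$ and a risky action $a'$, put
$$x(s',a')=\mu(\text{relay }k|s',a'),\qquad z=\mu(\text{goal}|\text{paying hub}),$$
$$d(s')=\mu(\text{spreader}|s',1)\,\mu(\text{paying hub}|\text{spreader}).$$
Then
$$Q_\mu(s',a')=x(s',a')\,z,\qquad Q_\mu(s',1)=\rho+d(s')\,z.\tag{4}$$
The true value of $d(s')$ is $2w(1-6\kappa)$. The true value of $x(s',a')$ is $p=w(1-w)^{k-1}\in[(1-\kappa)w,w]$, except that it is $2p$ at $(s,a)$ when $u=1$.

*The case $u=0$.* We list three kinds of deviation.

- $\mu(\text{spreader}|s',1)\le(1-\kappa)\alpha$. The cost is at least $\alpha\kappa^2/2\ge nw\kappa^2/2\ge w$.
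- $\mu(\text{paying hub}|\text{spreader})\le(1-\kappa)/n$. The cost is at least $\kappa^2/(2n)=w$.
- $x(s',a')\ge2w(1-8\kappa)$. Since $p\le w$, the cost is at least $w\psi(2-16\kappa)$. By convexity this is at least $w(c_0-16\kappa\log2)\ge e_0$.

If none occurs, then $d(s')>2w(1-8\kappa)>x(s',a')$. By (4), the default action is uniquely optimal everywhere.

*The case $u=1$.* We list the deviations by a relative amount $\kappa$, in either direction, of each $x(s',a')$ and of each factor of each $d(s')$. All these entries have true value at least $w/2$. Each cost is therefore at least $w\kappa^2/6=y$. We also list $z\le\kappa^2y$, whose cost is at least $y(1-\kappa)^2\ge e_1$.

If none occurs, then
$$x(s,a)>2w(1-2\kappa),\qquad 2w(1-8\kappa)<d(s')<2w(1-4\kappa),$$
and every other $x(s',a')$ is below $(1+\kappa)w$. Hence the default action beats every risky action other than $(s,a)$. Moreover,
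$$Q_\mu(s,a)-Q_\mu(s,1)>4\kappa w\cdot\kappa^2y-\rho>0.$$

In both cases each row contributes at most two deviations. The true kernel exhibits none of them, which identifies its optimal policy.

For the upper bounds, note that $P_\iota^{11}\in\mathrm{Alt}(P_\iota^{01})$. Data processing from the bits gives
$$E(P_\iota^{01})\le\mathrm{kl}(2w\|w)\le c_0w+\frac{w^2}{1-w}\le(c_0+\kappa)w.$$
Likewise $P_\iota^{10}\in\mathrm{Alt}(P_\iota^{11})$, by (4) with $z=0$. Hence $E(P_\iota^{11})\le-\log(1-y)\le(1+\kappa)y$. ∎

### C.3 Information Retained by a Small Memory

Fix an $m$-bit learner and an integer $0\le T_1\le T$. Let $\nu_0$ be the law of $(U,M_{T_1})$ under $P^{00}$, and let $\nu_\iota$ be its law under $P_\iota^{10}$.

**Lemma C.2.** *We have*
$$\frac1N\sum_\iota\mathrm{KL}(\nu_0\|\nu_\iota)\le9wT\sqrt{m/N}.$$

*Proof.* Cut the first $T_1$ rounds into at most $3wT$ segments, each of length at most $1/w$. Given $U$, the memory states at the ends of the segments form a Markov chain under each kernel.

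Fix a segment, a value of $U$ and a starting memory state. Let $K_0$ and $K_\iota$ be the laws of the final memory state $M$ of the segment under $P^{00}$ and $P_\iota^{10}$. We will show that
$$\frac1N\sum_\iota\mathrm{KL}(K_0\|K_\iota)\le3\sqrt{m/N}.\tag{5}$$
The lemma then follows from data processing and the chain rule. Note that the chain rule averages the starting state under $P^{00}$, which is the same for all $\iota$.

All expectations below are under $P^{00}$. Let $W_\iota$ be the string of values of the bit $Z_\iota$ during the segment. The likelihood ratio of the segment's data is a function $L=L(W_\iota)$. It has a factor $2$ for each one and a factor $(1-2w)/(1-w)$ for each zero. Each factor has mean $1$ and second moment $1/(1-w)$. Since $w\le1/30$,
$$L\ge e^{-1/(1-2w)}\ge\tfrac13,\qquad \mathrm{Var}(L)\le(1-w)^{-1/w}-1\le2.$$

The density $dK_\iota/dK_0$ is $R=\mathbb E[L|M]$, so $R\ge1/3$ and $\mathbb ER=1$. For $x\ge1/3$ we have $x-1-\log x\le|x-1|$. Therefore
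$$\mathrm{KL}(K_0\|K_\iota)=\mathbb E[R-1-\log R]\le\mathbb E|R-1|.$$

Let $\lambda$ be the joint law of $(W_\iota,M)$, and let $\lambda'$ be the product of its marginals. Using $\mathbb E(L-1)=0$ and then the Cauchy–Schwarz inequality,
$$\mathbb E|R-1|\le\sum|L-1|\,|\lambda-\lambda'|\le\Big(\sum(\sqrt\lambda-\sqrt{\lambda'})^2\Big)^{1/2}\Big(2\sum(L-1)^2(\lambda+\lambda')\Big)^{1/2}.$$
The sum in the first factor is at most $\mathrm{KL}(\lambda\|\lambda')=I(W_\iota;M)$. The expression inside the second factor equals $4\mathrm{Var}(L)\le8$. Thus
$$\mathrm{K L}(K_0\|K_\iota)\le3\sqrt{I(W_\iota;M)}.$$

The strings $W_\iota$ are independent, so
$$\sum_\iota I(W_\iota;M)\le I\big((W_\iota)_\iota;M\big)\le m\log2.$$
Jensen's inequality gives (5). ∎

### C.4 Proof of Theorem 4.1

The bounds on $E(P)$ follow from Lemma C.1. For $P=P_\iota^{u1}$, that lemma also gives $e_u\ge(1-34\kappa)E(P)$ and $y\le2E(P)$. By (3),
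$$p_T(P)\le e^{\kappa yT-Te_u}\le e^{-(1-36\kappa)TE(P)}.$$
This proves (i).

For (ii), set $T_1=\lfloor\beta T\rfloor$ and $T_2=T-T_1$. For a small enough $c$, we have $m\le N\kappa^6/108^2$. By Lemma C.2 there is an index $\iota=(s,a,k)$ with
$$\mathrm{KL}(\nu_0\|\nu_\iota)\le\frac{\kappa^3wT}{12}=\frac{\kappa yT}{2}.\tag{6}$$
Let $\mathcal G=\{\hat\pi(s)=a\}$. By Lemma C.1, $\mathcal G$ is an error under $P_\iota^{01}$, and $\mathcal G^c$ is an error under $P_\iota^{11}$. Define three laws for the stream.

| Law | First $T_1$ rounds | Last $T_2$ rounds |
|---|---|---|
| $\mathbb Q$ | $P^{00}$ | $P_\iota^{11}$ |
| $\mathbb Q_0$ | $P^{00}$ | $P_\iota^{01}$ |
| $\mathbb Q_1$ | $P_\iota^{10}$ | $P_\iota^{11}$ |

The law $\mathbb Q_u$ is the law of a stream from $P_\iota^{u1}$, conditioned on the paying hub never reaching the goal in the first $T_1$ rounds. That event has probability $(1-y)^{T_1}$. Consequently,
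$$\mathrm{err}(P_\iota^{11})\ge e^{-(1+\kappa)y\beta T}\,\mathbb Q_1(\mathcal G^c),\qquad\mathrm{err}(P_\iota^{01})\ge e^{-2yT}\,\mathbb Q_0(\mathcal G).\tag{7}$$

**Case 1: $\mathbb Q(\mathcal G^c)\ge1/2$.** The laws $\mathbb Q$ and $\mathbb Q_1$ use the same kernel after round $T_1$. Data processing and (6) give
$$\mathrm{kl}\big(\mathbb Q(\mathcal G^c)\,\|\,\mathbb Q_1(\mathcal G^c)\big)\le\kappa yT/2.$$
Since $\mathrm{kl}(x\|p)\ge x\log(1/p)-\log2$, we obtain
$$-\log\mathbb Q_1(\mathcal G^c)\le\kappa yT+\log4\le2\kappa yT.$$
By (7) and Lemma C.1,
$$\frac{-\log\mathrm{err}(P_\iota^{11})}{TE(P_\iota^{11})}\le\frac{\beta+3\kappa}{1-2\kappa}\le\beta+\epsilon.$$

**Case 2: $\mathbb Q(\mathcal G)>1/2$.** Let $Y$ count the ones of $Z_\iota$ in the last $T_2$ rounds. Under $\mathbb Q$ it is binomial with mean $2wT_2$. By Chebyshev's inequality and (3), the event
$$\mathcal F=\{Y\le2wT_2+\kappa wT\}$$
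has $\mathbb Q$-probability at least $1-2/(\kappa^2wT)\ge3/4$. On $\mathcal F$,
$$\begin{aligned}\log\frac{d\mathbb Q}{d\mathbb Q_0}&=Y\log2+(T_2-Y)\log\frac{1-2w}{1-w}\\&\le Y(\log2+w)-wT_2\\&\le c_0wT_2+\kappa wT.\end{aligned}$$
The last step uses $2w/\kappa+\log2+w\le1$. As $\mathbb Q(\mathcal G\cap\mathcal F)\ge1/4$, it follows that
$$\mathbb Q_0(\mathcal G)\ge\tfrac14\exp(-c_0wT_2-\kappa wT).$$
Now $T_2\le(1-\beta)T+1$, and (3) gives $2yT+\log4+c_0w\le\kappa wT$. By (7) and Lemma C.1,
$$\frac{-\log\mathrm{err}(P_\iota^{01})}{TE(P_\iota^{01})}\le\frac{c_0(1-\beta)+2\kappa}{c_0-12\kappa}\le1-\beta+\frac{14\kappa}{c_0-12\kappa}\le1-\beta+\epsilon,$$
where we used $c_0-12\kappa\ge0.35$. ∎

### C.5 Proof of Corollary 4.1

On $\mathcal C_S$ we have $TE(P)\ge S^3$. For fixed $\epsilon$, the logarithms of the prefactors in (1) and Theorem 3.1 are $O(S^2\log S)$, and hence negligible.

The plug-in rule uses $O(S^2\log S)$ bits, which proves the second claim. Pipelined voting uses $O(S\log S)$ bits, so $\liminf\mathrm{eff}\ge1/2-\epsilon$ whenever $m\gg S\log S$.

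For large $S$, the hard instances belong to $\mathcal C_S$, since $E(P)\ge c\epsilon^4/S$ and $\rho$ is a power of two with $\rho\ge\kappa^9/S^2$. Theorem 4.1 with $\beta=1/2$ gives $\limsup\mathrm{eff}\le1/2+\epsilon$ whenever $m\ll S^2$. Let $\epsilon\downarrow0$. ∎

## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 5.1

Use the construction of Appendix C with four layers of at most $\lfloor(S-1)/4\rfloor$ states each. Send the last layer to an absorbing state with zero reward, and multiply the rewards in layer $h$ by $\gamma^{4-h}$.

For every $\mu\ll P$, backward induction shows that the discounted Q-values in layer $h$ are $\gamma^{4-h}$ times the original ones. The optimal policies, the exponents and the random part of the data are therefore unchanged. ∎

### D.2 Proof of Theorem 5.2

Norms in this proof are supremum norms. All values lie in $[0,H_\gamma]$. Contraction of the Bellman operator gives, for any two kernels,
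$$\|V_\mu-V_\nu\|\le\|Q_\mu-Q_\nu\|\le H_\gamma\|(\mu-\nu)V_\nu\|.\tag{8}$$
We also use the following bound of Csiszár (1984). The empirical distribution of $j$ independent samples from a law $p$ on a finite set lies in a closed convex set $\mathcal K$ with probability at most $\exp(-j\inf_{\nu\in\mathcal K}\mathrm{KL}(\nu\|p))$.

**Step 1: Compress a block.** Let $\tau=\zeta/(20H_\gamma^2)$, and let $\hat P$ be the empirical kernel of a block. For $J\in\{1,\dots,b\}^q$, let $P_J$ be the empirical kernel of the rounds listed in $J$, counted with multiplicity. Let $P_{-J}$ be that of the unlisted rounds.

Fix the block and draw $J$ uniformly. Hoeffding's inequality and a union bound give
$$\mathbb P_J\big(\|(P_J-\hat P)V_{\hat P}\|>\tau\big)\le2De^{-2q\tau^2/H_\gamma^2}\le\tfrac12.$$
So every block admits a $J$ with $\|(P_J-\hat P)V_{\hat P}\|\le\tau$. For this $J$, (8) gives $\|Q_{P_J}-Q_{\hat P}\|\le H_\gamma\tau$. Since $q/b\le\tau$,
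$$\begin{aligned}\|(P_{-J}-P_J)V_{P_J}\|&\le\|(P_{-J}-\hat P)V_{P_J}\|+\|(\hat P-P_J)V_{\hat P}\|+2\|V_{P_J}-V_{\hat P}\|\\&\le H_\gamma\tau+\tau+2H_\gamma\tau.\end{aligned}$$
Thus $P_{-J}$ belongs to
$$\mathcal K_J=\{\mu:\|(\mu-P_J)V_{P_J}\|\le4H_\gamma\tau\}.$$

If the block casts a wrong vote, this $J$ also satisfies
$$Q_{P_J}(s,a)\ge Q_{P_J}(s,\pi^*(s))-\zeta/2-2H_\gamma\tau\quad\text{for some }s\text{ and }a\ne\pi^*(s).\tag{9}$$

**Step 2: Bound the error of a block.** Fix $J$ and condition on the rounds it lists. This determines $\mathcal K_J$ and whether (9) holds. By (8), every $\mu\in\mathcal K_J$ satisfies $\|Q_\mu-Q_{P_J}\|\le4H_\gamma^2\tau$.

If (9) holds, every such $\mu$ meets the condition defining $E_\zeta(P)$, because $\zeta/2+10H_\gamma^2\tau=\zeta$. The set $\mathcal K_J$ is a product over rows of closed convex sets, and at least $b-q$ rounds are unlisted. Apply Csiszár's bound to each row, multiply over the independent rows, and sum over $J$. The probability $p$ that a block casts any wrong vote then satisfies
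$$p\le b^qe^{-(b-q)E_\zeta(P)}.$$

**Step 3: Vote.** By the gap assumption, any $\mu$ in the definition of $E_\zeta(P)$ has $\|Q_\mu-Q_P\|\ge\zeta/2$. By (8), some row of $\mu$ is at total variation distance at least $\zeta/(2H_\gamma^2)$ from the corresponding row of $P$. Pinsker's inequality gives
$$E_\zeta(P)\ge\frac{\zeta^2}{2H_\gamma^4}.$$

The choice of $b$ now ensures that $q\le\epsilon b/20$ and
$$\log4+q\log b\le2q\log b\le\epsilon bE_\zeta(P)/5.$$
Hence $4p\le e^{-(1-\epsilon)bE_\zeta(P)}$. There are $B=\lfloor T/b\rfloor$ independent blocks, and $Bb\ge(1-\epsilon)T$. As in (2),
$$\mathrm{err}(P)\le(4p)^{B/2}\le e^{-(1-\epsilon)^2TE_\zeta(P)/2}\le e^{-(1/2-\epsilon)TE_\zeta(P)}.$$

Storing a block takes $O(Db\log S)$ bits, and the vote counters take $O(D\log T)$ bits. Value iteration on the stored block needs only $O(D\log(2H_\gamma b/\zeta))$ further bits, which is within the stated bound. ∎
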